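\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PA}{\mathcal{P}(A)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Capacities of Compound and Averaged Classical-Quantum Channels via a Telescoping Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Bjelakovi\'c--Boche capacity formula for compound classical-quantum channels, including the strong converse for the maximum error. The set of channels is arbitrary, the input alphabet is finite and the output space is finite-dimensional. The decoding operators are successive differences of inverse matrices, and their analysis rests on the fact that inversion reverses the order of positive definite matrices. No hypothesis testing theorem, representation theory, Hayashi--Nagaoka inequality or single-channel coding theorem is used. The weak capacity of averaged channels follows from the same estimates.
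\end{abstract}

\section{Introduction}
In this paper we reprove the coding theorem of Bjelakovi\'c and Boche \cite{bb} for compound classical-quantum channels (cq-channels). A single code has to serve every member of a possibly infinite family $\{W_t\}_{t\in T}$ of memoryless channels, which share a finite input alphabet and a finite-dimensional output space. The theorem says that, whichever bound $\lambda\in(0,1)$ is imposed on the maximum error, the best rate is $\max_p\inf_t\chi(p,W_t)$, where $\chi$ is the Holevo information.

A proof of achievability has to combine non-commuting tests twice. The tests for different channels must be merged into one test for each codeword, and the tests for different codewords must be merged into one measurement. We do both by adding matrices. The $i$-th codeword receives a positive operator $G_i$, which is the sum of its operators for the individual channels of a finite net. The $i$-th message is then decoded by
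\[
b_i=(\idn+G_1+\dots+G_{i-1})^{-1}-(\idn+G_1+\dots+G_i)^{-1}.
\]
The error bound for this measurement is proved in one line. It does not require $G_i\le\idn$, which is why the sum over channels causes no difficulty.

Section \ref{overview} compares the argument with earlier proofs and records what it borrows from them. Section \ref{definitions} gives the definitions and the main theorem, and Section \ref{decoder} contains the two matrix inequalities we need. The direct part and the strong converse are proved in Section \ref{compound}. Section \ref{averaged}, on which the main theorem does not depend, deduces the second result of \cite{bb}, the weak capacity of averaged channels.

\subsection{Notation}
Throughout, $A$ is a finite set and $\PA$ is the set of probability distributions on it. The type of a word $x=(x_1,\dots,x_n)\in A^n$ is its empirical distribution. There are at most $(n+1)^{|A|}$ types. All Hilbert spaces are complex and finite-dimensional. The space $\hr$ has dimension $d$, and $\mathcal{S}(\hr)$ is its set of states. We write $\|\cdot\|_1$ for the trace norm and $S(\rho)=-\tr\rho\log\rho$ for the entropy. Logarithms are natural, and negative powers of a state are taken on its support.

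Besides the spectral theorem we use two textbook facts about square matrices.
\begin{enumerate}
\item[(F1)] If $X$ is positive definite and $X\le Y$, then $Y^{-1}\le X^{-1}$. (Invert $X^{-1/2}YX^{-1/2}\ge\idn$.)
\item[(F2)] $ZZ^*$ and $Z^*Z$ have the same eigenvalues, counted with multiplicity.
\end{enumerate}

\section{Short Overview of Earlier Proofs}\label{overview}
For classical channels the capacity formula is due to Blackwell, Breiman and Thomasian \cite{bbt} and to Wolfowitz \cite{wolfowitz}, who also proved the strong converse for the maximum error. For the average error the strong converse can fail \cite{ahlswede}. For a single cq-channel the direct part is due to Holevo \cite{holevo} and to Schumacher and Westmoreland \cite{sw}, and the strong converse to Winter \cite{winter} and to Ogawa and Nagaoka \cite{on}. Datta and Dorlas \cite{dd} found the weak capacity of finite families.

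The proof for arbitrary families in \cite{bb} uses a quantum Sanov theorem to approximate relative entropies by classical ones. It then applies an inequality from \cite{bbt} and the Hayashi--Nagaoka inequality \cite{hn}, and it takes the core of the converse from \cite{winter}. Hayashi \cite{hayashi} constructed universal codes from Schur--Weyl duality, a packing lemma and \cite{hn}; see \cite{wmt} for a recent variant with shared randomness. Bjelakovi\'c, Boche, Jan{\ss}en and N\"otzel \cite{bbjn} simplified the direct part by combining \cite{hn} with pinching and a representation-theoretic count of eigenvalues.

The simplest earlier proof of the direct part that we know is Mosonyi's \cite{mosonyi}. It starts from the random coding bound of \cite{hn} and the trace inequality behind the quantum Chernoff bound. It passes to sandwiched R\'enyi divergences by the Araki--Lieb--Thirring inequality, separates the channels by Rotfel'd's inequality, and returns by a converse of the Araki--Lieb--Thirring inequality. Cheng \cite{cheng} has since given a very short substitute for the first of these five ingredients. The proof below needs none of the five.

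Closest in spirit is the decoder of Beigi and Tomamichel \cite{bt}. It is built from general positive operators through the derivative of the matrix logarithm, and its analysis also exploits (F1). Watanabe, Hayashi, Matsuura and Cheng \cite{whmc} made that decoder universal by using Schur--Weyl duality to dominate the operators of all channels at once. They obtain much better error exponents than we do.

Several other ideas are borrowed. Compressing the signal states by a spectral projection of the average output goes back to \cite{holevo,sw}. Decoders that treat the codewords in order appear in \cite{winter,lgm}. Merging the decoders of polynomially many channels is a classical device \cite{fl}, and Anshu, Jain and Warsi \cite{ajw} merged quantum tests by means of Jordan's lemma. Random coding, expurgation, nets and Chernoff bounds are standard. Our converse is a compressed form of the argument of Wolfowitz and Winter, included so that no part of the theorem rests on a citation. What we have not found in the literature is the decoder of Lemma \ref{telescope} and the proof of the direct part to which it leads.

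\section{Compound CQ-Channels}\label{definitions}
A cq-channel is a map $W:A\ni a\mapsto D_a\in\mathcal{S}(\hr)$. It sends a word $x\in A^n$ to $D_x:=D_{x_1}\otimes\dots\otimes D_{x_n}$. For $p\in\PA$ we put
\begin{equation}\label{chi}
\sigma:=\sum_{a}p(a)D_a,\qquad h:=\sum_a p(a)S(D_a),\qquad \chi(p,W):=S(\sigma)-h.
\end{equation}
A \emph{compound cq-channel} is a non-empty family $\{W_t\}_{t\in T}$ of such maps, denoted by $T$. The objects belonging to $W_t$ are written $D_{t,x}$, $\sigma_t$ and $h_t$.

A \emph{code} $\mathcal{C}=(u_i,b_i)_{i=1}^M$ of length $n$ and size $M$ consists of words $u_i\in A^n$ and operators $b_i\ge0$ on $\hr^{\otimes n}$ with $\sum_ib_i\le\idn$. Its maximum and average errors on $W_t$ are
\[
e_{\max}(t,\mathcal{C}):=\max_i\,\tr D_{t,u_i}(\idn-b_i),\qquad
e_{\mathrm{av}}(t,\mathcal{C}):=\frac1M\sum_{i}\tr D_{t,u_i}(\idn-b_i).
\]
The \emph{$\lambda$-capacity} $C(T,\lambda)$ is the supremum of $\liminf_n\frac1n\log M_n$ over all sequences of codes $\mathcal{C}_n$, of length $n$ and size $M_n$, such that $\sup_te_{\max}(t,\mathcal{C}_n)\le\lambda$ for every $n$. Requiring instead that $\sup_te_{\max}(t,\mathcal{C}_n)\to0$ defines the \emph{weak capacity} $C(T)$.

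\begin{theorem}[Bjelakovi\'c and Boche \cite{bb}]\label{main}
For every compound cq-channel $T$ with finite input alphabet $A$ and finite-dimensional output space, and for every $\lambda\in(0,1)$,
\begin{equation}\label{capacity}
C(T,\lambda)=C(T)=\max_{p\in\PA}\inf_{t\in T}\chi(p,W_t).
\end{equation}
\end{theorem}
\begin{proof}
The maximum exists because an infimum of continuous functions is upper semicontinuous and $\PA$ is compact. We have $C(T)\le C(T,\lambda)$, since finitely many codes of a sequence may be replaced by error-free codes of size one. The right-hand side of (\ref{capacity}) is at most $C(T)$ by Theorem \ref{direct}, and at least $C(T,\lambda)$ by Theorem \ref{converse}.
\end{proof}

\section{The Telescoping Decoder}\label{decoder}
We regard an operator $G\ge0$ as a test that rejects the state $\rho$ with probability $\tr\rho(\idn+G)^{-1}$. By (F1), adding a positive operator to $G$ can only lower this probability. The first lemma turns any list of such tests into a measurement.

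\begin{lemma}\label{telescope}
Given operators $G_1,\dots,G_M\ge0$, put $F_0:=0$, $F_i:=G_1+\dots+G_i$ and
\[
b_i:=(\idn+F_{i-1})^{-1}-(\idn+F_i)^{-1}.
\]
Then $b_i\ge0$, $\sum_ib_i\le\idn$, and
\begin{equation}\label{union}
\idn-b_i\le(\idn+G_i)^{-1}+\sum_{j<i}G_j.
\end{equation}
\end{lemma}
\begin{proof}
Positivity is (F1), and the sum telescopes to $\idn-(\idn+F_M)^{-1}$. By (F1) and the scalar inequality $1-(1+v)^{-1}\le v$ for $v\ge0$,
\[
\idn-b_i=(\idn+F_i)^{-1}+\bigl[\idn-(\idn+F_{i-1})^{-1}\bigr]\le(\idn+G_i)^{-1}+F_{i-1}.\qedhere
\]
\end{proof}

Our test for a state will be a multiple of the state itself, compressed by a projection. The second lemma bounds its rejection probability.

\begin{lemma}\label{reject}
For a state $\rho$, an orthogonal projection $Q$, and numbers $c>0$ and $s\in(0,1)$,
\[
\tr\rho(\idn+cQ\rho Q)^{-1}\le\tr\rho(\idn-Q)+c^{-s}\tr\rho^{1-s}.
\]
\end{lemma}
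\begin{proof}
The operator $(\idn+cQ\rho Q)^{-1}$ commutes with $Q$ and is the identity on the kernel of $Q$. Hence the left-hand side equals $\tr\rho(\idn-Q)+\tr f(Q\rho Q)$, where
\[
f(v):=\frac{v}{1+cv}=\frac1c\Bigl(1-\frac1{1+cv}\Bigr).
\]
Using (F2) with $Z=Q\rho^{1/2}$, and then (F1) with $\rho^{1/2}Q\rho^{1/2}\le\rho$, we get
\[
\tr f(Q\rho Q)=\tr f(\rho^{1/2}Q\rho^{1/2})\le\tr f(\rho).
\]
Finally $f(v)\le c^{-s}v^{1-s}$ for $v\ge0$, because $1+cv\ge(cv)^s$.
\end{proof}

\section{Capacity of Compound CQ-Channels}\label{compound}
One scalar estimate supplies all the tail bounds in both halves of the proof. Its constants depend only on $\delta$ and $d$, so it is uniform in the channel.

\begin{lemma}\label{moment}
Let $0<\delta\le2d$, and put $s:=\delta/(4d)$ and $\gamma:=e^{-\delta^2/(8d)}$. For every cq-channel and every $p\in\PA$, in the notation of (\ref{chi}),
\begin{align}
e^{s(S(\sigma)-\delta)}\tr\sigma^{1+s}&\le\gamma,&
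e^{-s(h+\delta)}\sum_ap(a)\tr D_a^{1-s}&\le\gamma,\label{m-direct}\\
e^{-s(S(\sigma)+\delta)}\tr\sigma^{1-s}&\le\gamma,&
e^{s(h-\delta)}\sum_ap(a)\tr D_a^{1+s}&\le\gamma.\label{m-converse}
\end{align}
\end{lemma}
\begin{proof}
For $v\in(0,1]$ we have $\sqrt v\,(\log v)^2\le16/e^2<4$. Since $s\le\frac12$, Taylor's formula in the variable $s$ gives $v^{1\pm s}\le v\pm sv\log v+2s^2$. Summing over the non-zero eigenvalues of $\rho\in\mathcal{S}(\hr)$ yields
\[
\tr\rho^{1\pm s}\le1\mp sS(\rho)+2ds^2.
\]
Apply this to $\sigma$, or apply it to $D_a$ and average over $a$. As $1+y\le e^y$, each of the four expressions is at most $e^{2ds^2-s\delta}=\gamma$.
\end{proof}

\subsection{The Direct Part of the Coding Theorem}
We pass to finitely many channels by the usual volume argument (cf.\ \cite[Lemma II.2]{mosonyi}).

\begin{lemma}\label{net}
For $\kappa\in(0,1]$ there is a subset $T'\subset T$ with $|T'|\le(3/\kappa)^{|A|d^2}$ and the following property. For each $t\in T$ some $t'\in T'$ satisfies $\|D_{t,x}-D_{t',x}\|_1\le n\kappa$ for all $n$ and all $x\in A^n$.
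\end{lemma}
\begin{proof}
The $A$-tuples of Hermitian operators on $\hr$ form a real space of dimension $|A|d^2$, in which channels are unit vectors for the norm $\max_a\|D_a\|_1$. Balls of radius $\kappa/2$ around channels at mutual distance greater than $\kappa$ are disjoint and lie in the ball of radius $3/2$ around $0$. So there are at most $(3/\kappa)^{|A|d^2}$ such channels. Let $T'$ be a maximal subset of $T$ of this kind. Every $W_t$ is then within $\kappa$ of some $W_{t'}$ with $t'\in T'$. Exchanging the $n$ tensor factors one at a time proves the claim.
\end{proof}

\begin{theorem}[Direct Part]\label{direct}
Let $T$ be a compound cq-channel, $p\in\PA$ and $I:=\inf_{t\in T}\chi(p,W_t)$. For all $n\ge1$, $\delta\in(0,2d]$ and $\kappa\in(0,1]$ there is a code $\mathcal{C}$ of length $n$ and size $M\ge e^{n(I-3\delta)}$ with
\begin{equation}\label{error}
\sup_{t\in T}e_{\max}(t,\mathcal{C})\le12\,(3/\kappa)^{2|A|d^2}e^{-n\delta^2/(8d)}+n\kappa.
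\end{equation}
For fixed $\delta$ and $\kappa=n^{-2}$ this bound tends to zero. Hence $C(T)\ge I$.
\end{theorem}
\begin{proof}
If $I\le3\delta$, a code of size one will do. Otherwise let $M:=\lceil e^{n(I-3\delta)}\rceil\le2e^{n(I-3\delta)}$. Take $s$ and $\gamma$ from Lemma \ref{moment} and $T'$ from Lemma \ref{net}, and put $N:=|T'|$.

\emph{A test for each channel.} Let $Q_t$ be the spectral projection of $\sigma_t^{\otimes n}$ for the eigenvalues not exceeding $e^{-n(S(\sigma_t)-\delta)}$, and set
\[
G_{t,x}:=e^{n(h_t+\delta)}\,Q_tD_{t,x}Q_t\qquad(x\in A^n).
\]
Let $U$ be a random word with law $p^{\otimes n}$. Since $\E D_{t,U}=\sigma_t^{\otimes n}$,
\begin{equation}\label{false}
\E\,G_{t,U}=e^{n(h_t+\delta)}Q_t\sigma_t^{\otimes n}Q_t\le e^{-n(I-2\delta)}\idn.
\end{equation}
The definition of $Q_t$ also gives $\idn-Q_t\le e^{ns(S(\sigma_t)-\delta)}(\sigma_t^{s})^{\otimes n}$. Lemma \ref{reject} and (\ref{m-direct}) therefore yield
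\begin{equation}\label{miss}
\E\tr D_{t,U}(\idn+G_{t,U})^{-1}
\le\Bigl(e^{s(S(\sigma_t)-\delta)}\tr\sigma_t^{1+s}\Bigr)^n
+\Bigl(e^{-s(h_t+\delta)}\sum_ap(a)\tr D_{t,a}^{1-s}\Bigr)^n\le2\gamma^n.
\end{equation}

\emph{The code.} Draw independent copies $U_1,\dots,U_{2M}$ of $U$. Let $b_1,\dots,b_{2M}$ be the decoder of Lemma \ref{telescope} for the operators
\[
G_i:=\sum_{t\in T'}G_{t,U_i}.
\]
For $t\in T'$ we have $G_i\ge G_{t,U_i}$, so (\ref{union}) and (F1) give
\[
\idn-b_i\le(\idn+G_{t,U_i})^{-1}+\sum_{j<i}G_j.
\]
Each $G_j$ with $j<i$ is independent of $U_i$, and $\E G_j\le Ne^{-n(I-2\delta)}\idn$ by (\ref{false}). Together with (\ref{miss}) and $e^{-\delta}\le\gamma$ this shows that
\[
\E\tr D_{t,U_i}(\idn-b_i)\le2\gamma^n+2MNe^{-n(I-2\delta)}\le2\gamma^n+4Ne^{-n\delta}\le6N\gamma^n.
\]

\emph{Expurgation.} For some realization of the words, the $2M$ numbers $\sum_{t\in T'}\tr D_{t,U_i}(\idn-b_i)$ thus have mean at most $6N^2\gamma^n$. The $M$ smallest of them are at most $12N^2\gamma^n$. Keep the corresponding pairs $(U_i,b_i)$. This code has maximum error at most $12N^2\gamma^n$ on every channel of $T'$. By Lemma \ref{net}, its maximum error on any channel of $T$ is at most $12N^2\gamma^n+n\kappa$, which proves (\ref{error}).
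\end{proof}

\begin{remark}
Inequality (\ref{false}) is an operator bound. It says that the test for an independent random codeword rarely accepts \emph{any} given state, whichever channel produced that state. For this reason the proof never has to compare $W_t$ with the output $\sigma_{t'}$ of another channel.
\end{remark}

\begin{remark}
For $\kappa=\gamma^{n/(4|A|d^2)}$ both terms of (\ref{error}) decay exponentially in $n$. So at every rate below capacity the maximum error can be made exponentially small, uniformly in $t$. This recovers the sharpening of \cite{bb} obtained in \cite{bbjn}.
\end{remark}

\subsection{The Strong Converse}
We begin with one channel and codewords of one type.

\begin{lemma}\label{one-type}
Let $W$ be a cq-channel and let $(u_i,b_i)_{i=1}^M$ be a code of length $n$ whose words all have type $p$. Then for every $\delta>0$
\[
\frac1M\sum_{i=1}^M\tr D_{u_i}b_i\le\frac2M\,e^{n(\chi(p,W)+2\delta)}+4e^{-n\delta^2/(8d)}.
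\]
\end{lemma}
\begin{proof}
The left-hand side is at most $d^n/M$, which settles the case $\delta>2d$. Otherwise take $s$ and $\gamma$ from Lemma \ref{moment}, and put $r:=e^{-n(h-\delta)}$. Let $Q$ be the spectral projection of $\sigma^{\otimes n}$ for the eigenvalues not less than $e^{-n(S(\sigma)+\delta)}$. Then $\tr Q\le e^{n(S(\sigma)+\delta)}$.

Fix a pair $(x,b)=(u_i,b_i)$. We have
\[
b\le b+(2Q-\idn)b(2Q-\idn)=2QbQ+2(\idn-Q)b(\idn-Q)\le2QbQ+2(\idn-Q).
\]
Moreover $D_x\le r\idn+r^{-s}D_x^{1+s}$, as one checks on each eigenvalue. Since $0\le QbQ\le\idn$, it follows that
\begin{equation}\label{success}
\tr D_xb\le2r\tr Qb+2r^{-s}\tr D_x^{1+s}+2\tr D_x(\idn-Q).
\end{equation}
The word $x$ has type $p$, so the arithmetic-geometric mean inequality and (\ref{m-converse}) give
\[
r^{-s}\tr D_x^{1+s}=r^{-s}\prod_{k=1}^n\tr D_{x_k}^{1+s}\le\Bigl(e^{s(h-\delta)}\sum_ap(a)\tr D_a^{1+s}\Bigr)^n\le\gamma^n.
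\]
Because $p(a)D_a\le\sigma$, the support of $\sigma^{\otimes n}$ contains that of $D_x$. On the support of $\sigma^{\otimes n}$ we have $\idn-Q\le e^{-ns(S(\sigma)+\delta)}(\sigma^{-s})^{\otimes n}$. The same two inequalities then give
\[
\tr D_x(\idn-Q)\le e^{-ns(S(\sigma)+\delta)}\prod_{k=1}^n\tr D_{x_k}\sigma^{-s}\le\Bigl(e^{-s(S(\sigma)+\delta)}\tr\sigma^{1-s}\Bigr)^n\le\gamma^n.
\]
Now average (\ref{success}) over $i$ and use $r\sum_i\tr Qb_i\le r\tr Q\le e^{n(\chi(p,W)+2\delta)}$.
\end{proof}

\begin{theorem}[Strong Converse]\label{converse}
Let $\lambda\in(0,1)$, $L:=\log\frac8{1-\lambda}$ and $K:=\sqrt{32dL}+L+|A|$. If a code $\mathcal{C}$ of length $n$ and size $M$ for a compound cq-channel $T$ satisfies $\sup_{t\in T}e_{\max}(t,\mathcal{C})\le\lambda$, then
\[
\frac1n\log M\le\max_{p\in\PA}\inf_{t\in T}\chi(p,W_t)+\frac K{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Some type $p$ is shared by $M'\ge M(n+1)^{-|A|}$ of the codewords. This subcode still has maximum error at most $\lambda$ on every $W_t$. Apply Lemma \ref{one-type} to it with $\delta:=\sqrt{8dL/n}$, for which $4e^{-n\delta^2/(8d)}=(1-\lambda)/2$. We obtain
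\[
M'\le\frac4{1-\lambda}\,e^{n(\chi(p,W_t)+2\delta)}\qquad\text{for all }t\in T.
\]
Therefore $\log M\le n\inf_t\chi(p,W_t)+\sqrt{32dLn}+L+|A|\log(n+1)$. The claim follows from $\log(n+1)\le\sqrt n$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Averaged Channels}\label{averaged}
Suppose now that $T$ carries a probability measure $\mu$ and that $t\mapsto D_{t,a}$ is measurable for each $a\in A$. The \emph{averaged channel} $\overline W$ sends $x\in A^n$ to $\int D_{t,x}\,\mu(dt)$. Errors and the weak capacity $C(\overline W)$ are defined as in Section \ref{definitions}, with these output states. The next two theorems recover from \cite{bb} that, for either error criterion, $C(\overline W)$ equals
\[
C_\mu:=\sup_{p\in\PA}\essinf_{t\in T}\chi(p,W_t),
\]
where the essential infimum refers to $\mu$.

\subsection{The Direct Part of the Coding Theorem}
\begin{theorem}[Direct Part]
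$C(\overline W)\ge C_\mu$ holds for the maximum error, and hence for the average error.
\end{theorem}
\begin{proof}
We use the reduction of \cite{bb}. Given $p$, the set $T_p$ of all $t$ with $\chi(p,W_t)\ge\essinf_{t'}\chi(p,W_{t'})$ has measure one. So the maximum error of a code $\mathcal{C}$ on $\overline W$ is at most $\sup_{t\in T_p}e_{\max}(t,\mathcal{C})$. Apply Theorem \ref{direct} to $T_p$ and $p$.
\end{proof}

\subsection{The Weak Converse}
\begin{theorem}[Weak Converse]
If codes of length $n$ and size $M_n$ have average error tending to zero on $\overline W$, then $\limsup_n\frac1n\log M_n\le C_\mu$.
\end{theorem}
\begin{proof}
Suppose that $\limsup_n\frac1n\log M_n>R>C_\mu$. From each code keep the better half of the messages, and among these keep the ones whose words have the most frequent type $p_n$. The resulting codes $\mathcal{C}_n$ have maximum error tending to zero on $\overline W$. Along a subsequence their sizes are at least $e^{nR}$ and $p_n$ converges to some $p$.

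The set $B:=\{t:\chi(p,W_t)<R\}$ has positive measure, since $R>C_\mu$. For $t\in B$ there is, by continuity in $p$, a $\delta>0$ such that $\chi(p_n,W_t)+3\delta\le R$ for all large $n$ of the subsequence. Lemma \ref{one-type} then gives $e_{\mathrm{av}}(t,\mathcal{C}_n)\to1$. By Fatou's lemma, the average error $\int e_{\mathrm{av}}(t,\mathcal{C}_n)\,\mu(dt)$ on $\overline W$ has lower limit at least $\mu(B)>0$ along the subsequence. This is a contradiction.
\end{proof}

\section{Conclusion}
For finite input alphabets and finite-dimensional outputs, we have derived the capacity of an arbitrary compound cq-channel, its strong converse for the maximum error, and the weak capacity of averaged channels from elementary matrix facts. In the direct part, non-commutativity is dealt with entirely in Lemmas \ref{telescope} and \ref{reject}. When $|T|=1$ the argument proves the Holevo--Schumacher--Westmoreland theorem for cq-channels, and the general case adds only a sum over a net. We have not tried to optimize the exponent in (\ref{error}) or the constant $K$. For sharp error exponents of universal codes at high rates we refer to \cite{whmc}.

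\end{document}
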